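\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\K{{\mathbb K}}
\newcommand{\ltd}{{L^2(\R^d)}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\mult}{\mathfrak m}
\newcommand{\Sp}{\mathrm{Sp}_{2d}(\R)}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The exact multiplicity of sampled STFT phase retrieval}
\author{Claude}
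\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs and Liehr proved that, whatever the window, spectrogram samples on a symplectic or separable lattice fail to distinguish some pair of signals in $L^2(\R^d)$. We determine the exact size of this obstruction. On every lattice in every dimension, each window admits two inequivalent signals with the same samples. On every lattice whose density exceeds a dimensional constant, there is a Schwartz window which does not admit three. A single window thus determines every square-integrable signal from lattice samples up to at most two candidates. For $d=1$ and sufficiently fine lattices the first Hermite function is such a window. For the semi-discrete sampling sets of Grohs and Liehr we also classify all ambiguities of a generic window.
\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform (STFT) of $f\in\ltd$ with window $g\in\ltd$ is
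$$
V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt .
$$
The values of $V_gf$ on a set $\cL\subseteq\R^{2d}$ depend linearly on $f$, so they either determine $f$ or leave infinitely many candidates. In \emph{STFT phase retrieval} one knows only $|V_gf|$ on $\cL$, and one looks for $f$ modulo the relation
$$
f\sim h\iff f=ch\ \text{ for some } c\in\T=\{c\in\C:|c|=1\}.
$$
This problem is non-linear, and the number of candidates becomes a meaningful quantity. We define the \emph{multiplicity} $\mult(g,\cL)$ as the supremum of all $n$ for which there are $n$ pairwise inequivalent signals in $\ltd$ whose spectrograms $|V_gf|$ coincide on $\cL$. Uniqueness means $\mult(g,\cL)=1$.

For $d=1$, lattices never give uniqueness. This is due to Alaifari and Wellershoff \cite{AW} for the Gaussian and to Grohs and Liehr \cite{GL1} for all windows. In higher dimensions, the main theorem of \cite{GL2} states that
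\begin{equation}\label{eq:GL}
\mult(g,\cL)\geq2\quad\text{for all } g\in\ltd\quad\text{whenever}\quad\cL\subseteq S(\R^d\times\Lambda),
\end{equation}
where $S\in\Sp$ is a symplectic matrix and $\Lambda\subseteq\R^d$ is a lattice. This includes all symplectic and all separable lattices.

Uniqueness on all of $\ltd$ has since been obtained by changing the measurements. One can replace the lattice by a square-root lattice \cite{GL3}, or by the uniformly discrete sets of de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}. One can also keep the lattice and use four windows \cite{GLR,SZ}. For a single Gaussian window, Wellershoff \cite{W} described the ambiguities on equidistant parallel lines, and the signals that are not determined form a dense set \cite{ABW}. To our knowledge, $\mult(g,\cL)$ was not known to be finite for any window and any lattice. We show that its smallest possible value on a dense lattice is exactly two.

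\subsection{Motivation: The twin image}

A generic finitely supported signal on $\Z^2$ is determined by the modulus of its Fourier transform up to a phase, a shift and a conjugate reflection, the so-called twin image \cite{Hayes}. This failure of uniqueness is harmless, since it leaves a short list of candidates. The inequality \eqref{eq:GL} does not tell whether the loss caused by lattice sampling is of this mild kind. For the Gaussian it is not: the multiplicity is infinite on every lattice (Remark \ref{rem:gauss}). The question is how much of this loss is forced by the lattice and how much can be removed by the choice of the window.

\subsection{Contributions}\label{sec:contribution}

The density of a lattice $\cL=L\Z^{2d}$ is $D(\cL)=|\det L|^{-1}$. Its covering radius is $\delta(\cL)=\sup_z\operatorname{dist}(z,\cL)$. Our main result is the following.

\begin{theorem}\label{thm:main}
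For every $d\geq1$ there is a constant $D_d$ such that the following holds for every lattice $\cL\subseteq\R^{2d}$.
\begin{enumerate}
\item For every $g\in\ltd$ and every finite set $E\subseteq\R^{2d}$ there is an orthonormal pair $f,h\in\ltd$ with $|V_gf|=|V_gh|$ on $\cL\cup E$.
\item If $D(\cL)\geq D_d$, then
$$
\min_{g\in\ltd}\mult(g,\cL)=2,
$$
and the minimum is attained by a Schwartz function.
\end{enumerate}
\end{theorem}

Part (1) removes the structural hypothesis in \eqref{eq:GL}, which for $d\geq2$ excludes almost every lattice (Remark \ref{rem:null}). It is a short extension of the construction in \cite{GL2}. The substance of the theorem is part (2). It applies to all signals in $\ltd$, with no assumption of genericity, support or decay. Some density condition is necessary: if $D(\cL)<1$, every Gabor system over $\cL$ is incomplete \cite{Heil}, so $\mult(g,\cL)=\infty$ for all $g$.

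The windows are explicit. Put $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$ and
$$
\rho(x,\omega)f(t)=e^{-\pi ix\cdot\omega}e^{2\pi i\omega\cdot t}f(t-x).
$$

\begin{theorem}\label{thm:explicit}
Let $N\geq d$, let $w_1,\dots,w_N\in\R^{2d}$ be linearly independent over $\Q$, let $c_1,\dots,c_N\in\C\setminus\{0\}$, and let
$$
g=\sum_{j=1}^dc_j\,\rho(w_j)(t_j\varphi)+\sum_{j=d+1}^Nc_j\,\rho(w_j)\varphi .
$$
There is $\delta_0>0$ such that $\mult(g,\cL)=2$ for every lattice $\cL$ with $\delta(\cL)\leq\delta_0$.
\end{theorem}

These windows are dense in $\ltd$. A time-frequency shift of the window does not change the multiplicity, so the case $N=d=1$ covers the first Hermite function $te^{-\pi t^2}$. By Theorem \ref{thm:main}(1), no fixed finite set of further samples restores uniqueness. For each individual signal, however, one random sample does.

\begin{corollary}\label{cor:one}
Let $g$ and $\cL$ be as in Theorem \ref{thm:explicit}, and let $f\in\ltd$. For almost every $z\in\R^{2d}$, every $h\in\ltd$ with $|V_gh|=|V_gf|$ on $\cL\cup\{z\}$ satisfies $h\sim f$.
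\end{corollary}

On the semi-discrete sets in \eqref{eq:GL} we can identify all ambiguities, and no density condition is needed. Write
$$
A_gf(z)=\langle f,\rho(z)g\rangle=e^{\pi ix\cdot\omega}V_gf(x,\omega),\qquad z=(x,\omega).
$$
For a closed subgroup $\cL\subseteq\R^{2d}$, call $f$ and $h$ \emph{twins} if
$$
A_gh=c\,\chi\,\overline{A_gf}\quad\text{on }\cL
$$
for some $c\in\T$ and some continuous character $\chi:\cL\to\T$. The counterexamples of \cite{GL2} are twins. We call $g$ \emph{rigid on $\cL$} if $|V_gf|=|V_gh|$ on $\cL$ holds only when $f\sim h$ or $f$ and $h$ are twins.

\begin{theorem}\label{thm:rigid}
Let $\Lambda\subseteq\R^d$ be an arbitrary lattice.
\begin{enumerate}
\item Let $N\geq2d+3$, and let the $2dN$ coordinates of $w_1,\dots,w_N\in\R^{2d}$ be algebraically independent over $\Q$. Then $g=\sum_jc_j\rho(w_j)\varphi$ is rigid on $\R^d\times\Lambda$ for all $c_1,\dots,c_N\in\C\setminus\{0\}$.
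\item For every $S\in\Sp$, the windows that are rigid on $S(\R^d\times\Lambda)$ form a dense $G_\delta$ subset of $\ltd$.
\end{enumerate}
\end{theorem}

\subsection{Outline}

Section \ref{sec:prelim} fixes notation and collects auxiliary lemmas, three of which are proved in the appendix. Section \ref{sec:twins} constructs twins. For the upper bound, the Bargmann transform turns equality of two spectrograms into a relation $\sum_jU_j\overline{V_j}=0$ on $\cL$ between entire functions. Sections \ref{sec:rings} and \ref{sec:indep} show that on fine lattices such relations are governed by the exponentials that are real on $\cL$. Section \ref{sec:two} deduces Theorems \ref{thm:main}(2) and \ref{thm:explicit} by unique factorization. Section \ref{sec:semi} proves Theorem \ref{thm:rigid}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Time-frequency analysis}

The facts in this subsection are standard; see \cite[Chapters 3 and 9]{Gr}. We identify $(x,\omega)\in\R^{2d}$ with $z=x-i\omega=(z_1,\dots,z_d)\in\C^d$. The product $z\cdot w$ is bilinear, and $B(a,R)$ and $B(R)=B(0,R)$ are closed balls. We put
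$$
\sigma(z,w)=\im(\bar z\cdot w),\qquad e_w(z)=e^{\pi z\cdot\bar w},\qquad\tau_wF(z)=F(z+w).
$$
Thus $e_w/\overline{e_w}=e^{2\pi i\sigma(w,\cdot)}$. We have $\rho(z)\rho(w)=e^{\pi i\sigma(z,w)}\rho(z+w)$, and hence
\begin{equation}\label{eq:cov}
A_g(\rho(w)f)(z)=e^{\pi i\sigma(w,z)}A_gf(z-w).
\end{equation}
The Bargmann transform $F(z)=e^{\pi|z|^2/2}A_\varphi f(z)$ is entire, determines $f$, and satisfies $|F(z)|\leq\|f\|_2e^{\pi|z|^2/2}$. With $C_w=e^{-\pi|w|^2/2}$,
\begin{equation}\label{eq:barg}
\begin{split}
e^{\pi|z|^2/2}A_{\rho(w)\varphi}f&=C_w\,\overline{e_{-w}}\;\tau_wF,\\
e^{\pi|z|^2/2}A_{\rho(w)(t_j\varphi)}f&=-\tfrac12C_w\,\overline{e_{-w}}\,\Big(\overline{(z+w)_j}\;\tau_wF-\pi^{-1}\tau_w\partial_jF\Big).
\end{split}
\end{equation}
Every $S\in\Sp$ has a metaplectic operator $\hat S$. It is unitary, maps the Schwartz space onto itself, and satisfies
\begin{equation}\label{eq:meta}
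A_{\hat Sg}(\hat Sf)(Sz)=A_gf(z).
\end{equation}

\subsection{Lattices}

The adjoint group of a closed subgroup $\cL\subseteq\C^d$ is
$$
\cL^\circ=\{\mu:\sigma(\mu,z)\in\Z\text{ for all }z\in\cL\}=\{\mu:e_\mu\text{ is real on }\cL\}.
$$
It is non-trivial if $\cL\neq\C^d$. The continuous characters of $\cL$ are the functions $e_\nu/\overline{e_\nu}$, with $\nu$ taken modulo $\cL^\circ$.

Let $\cL$ be a lattice of density $D$ and covering radius $\delta$. Then $\cL^\circ$ is a lattice of density $1/D$. Every non-zero $\mu\in\cL^\circ$ satisfies $|\mu|\geq1/(2\delta)$, because $\cL$ lies on parallel hyperplanes at distance $1/|\mu|$. Counting Voronoi cells gives, for $R\geq\delta$,
\begin{equation}\label{eq:count}
D\vol B(R-\delta)\leq\#(\cL\cap B(a,R))\leq D\vol B(R+\delta).
\end{equation}
The next lemma is a compactness statement in the spirit of Kazhdan and Margulis \cite{KM}. A direct proof is given in Appendix \ref{app:A}.

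\begin{lemma}\label{lem:reduce}
There is a constant $C$, depending only on $d$, such that every lattice $\cL\subseteq\R^{2d}$ satisfies $\delta(S\cL)\leq C\,D(\cL)^{-1/(2d)}$ for some $S\in\Sp$.
\end{lemma}

\subsection{Entire functions and weights}

We need three consequences of classical potential theory. They are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:entire}
There are $C_0,\epsilon_0>0$, depending only on $d$, with the following property. Let $R>0$ and $T\geq1$. Let $F$ be entire, with $|F|\leq e^T$ on $B(20R)$ and $|F(a)|\geq e^{-T}$ for some $a\in B(R)$.
\begin{enumerate}
\item $\int_{B(3R)}\big|\log|F|\big|\leq C_0TR^{2d}$.
\item If $\cL$ is a lattice with $T\delta(\cL)^2\leq\epsilon_0R^2$, then $|F|\geq e^{-C_0T}$ on at least nine tenths of the points of $\cL\cap B(R)$.
\item Every entire function $G$ satisfies
$$
\sup_{B(R)}\Big|G-\frac{G(a)}{F(a)}F\Big|\leq C_0Re^{C_0T}\max_j\sup_{B(20R)}|F\partial_jG-G\partial_jF|.
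$$
\end{enumerate}
\end{lemma}

The following reweighting lemma is due to Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}. Appendix \ref{app:C} contains a proof of the version used here.

\begin{lemma}\label{lem:weights}
Let $\mathcal P$ be a space of functions of dimension at most $q$ on a finite non-empty set $Z$. There is $\varpi:Z\to[0,1]$, equal to $1$ on at least half of $Z$, such that
$$
\varpi(\lambda)|P(\lambda)|^2\leq\frac{2q}{\#Z}\sum_Z\varpi|P|^2\qquad(P\in\mathcal P,\ \lambda\in Z).
$$
\end{lemma}

\subsection{Linear forms over two fields}

Let $K_1,K_2$ be extensions of a field $k$. Let $X$ be a finite tuple in $K_1$ and $Y$ a finite tuple in $K_2$, each algebraically independent over $k$. The polynomial rings $K_1[Y]$ and $K_2[X]$ are subrings of $K_1\otimes_kK_2$. Two linear forms are called \emph{non-proportional} if they are linearly independent over their field of coefficients.

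\begin{lemma}\label{lem:forms}
Let $a_i\in K_1[Y]$ be pairwise non-proportional linear forms, and let $b_i\in K_2[X]$ be pairwise non-proportional linear forms.
\begin{enumerate}
\item If $a_1b_1=a_2b_2$ in $K_1\otimes_kK_2$, there are bilinear forms $P,Q\in k[X,Y]$ and elements $\xi\in K_1$, $\eta\in K_2$ such that
$$
a_1=\xi P,\qquad a_2=\xi Q,\qquad b_2=\eta P,\qquad b_1=\eta Q.
$$
\item If $a_1b_1=a_2b_2=a_3b_3$, then $P=\ell(X)m(Y)$ and $Q=\ell'(X)m'(Y)$ with linear forms over $k$, and $\ell,\ell'$ are non-proportional.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1).} Choose a $k(Y)$-linear map $L:K_2\to k(Y)$ that does not annihilate all coefficients of $b_1$. Applying $1\otimes L$ gives $a_1b_1'=a_2b_2'$ in $K_1(Y)$, where $b_i'\in k(X,Y)$ and $b_1'\neq0$. Hence $a_1/a_2=P/Q$ with coprime $P,Q\in k[X,Y]$. By Gauss's lemma, and since coprimality is preserved under extension of the coefficient field, $P$ and $Q$ are coprime in $K_1[Y]$ and in $K_2[X]$. As $a_1,a_2$ are coprime, $(a_1,a_2)=\xi(P,Q)$ with $0\neq\xi\in K_1$. Cancelling the unit $\xi$ gives $Pb_1=Qb_2$ in $K_2[X]$, so $(b_2,b_1)=\eta(P,Q)$ with $\eta\in K_2$. In particular $P$ and $Q$ are bilinear.

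\textbf{Proof of (2).} Part (1) for the indices $1,3$ gives a bilinear form $P'$ with $a_1=\xi'P'$ and $b_3=\eta'P'$. From $\xi P=\xi'P'$ we get $u'P=uP'$ with non-zero $u,u'\in k[X]$. If $P$ were irreducible, it would divide $P'$, and $b_2,b_3$ would be proportional. So $P=\ell(X)m(Y)$. Exchanging the indices $1$ and $2$ gives the claim for $Q$. Finally, $\ell$ and $\ell'$ are proportional to $b_2$ and $b_1$, respectively.
\end{proof}

\section{Main results}

\subsection{Twin signals}\label{sec:twins}

Let $\mathcal Rg(t)=g(-t)$. As in \cite{GL2}, we conjugate the coefficients in a sum of shifts of $\mathcal Rg$. We use the whole adjoint group and the classical fact that $A_g(\mathcal Rg)$, a rescaled Wigner distribution, is real.

\begin{theorem}[contains Thm.~\ref{thm:main}(1) in Sec.~\ref{sec:contribution}]\label{thm:twins}
Let $\cL$ be a proper closed subgroup of $\R^{2d}$ and let $g\in\ltd$.
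\begin{enumerate}
\item For $\nu\in\R^{2d}$ and a finitely supported sequence $(c_\mu)_{\mu\in\cL^\circ}$, the signals $f=\sum c_\mu\rho(\nu+\mu)\mathcal Rg$ and $h=\sum\overline{c_\mu}\rho(\nu+\mu)\mathcal Rg$ are twins.
\item For every finite set $E$ there are orthonormal twins $f,h$ with $V_gf=V_gh$ on $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).} The operator $\mathcal R\rho(z)$ is self-adjoint, so $A_g(\mathcal Rg)(z)=\langle g,\mathcal R\rho(z)g\rangle$ is real. For $z\in\cL$ and $\mu\in\cL^\circ$ we have $e^{\pi i\sigma(\mu,z)}=\pm1$. By \eqref{eq:cov}, $A_gh=e^{2\pi i\sigma(\nu,\cdot)}\overline{A_gf}$ on $\cL$.

\textbf{Proof of (2).} The case $g=0$ is trivial, so let $\|g\|_2=1$. Put $u=\mathcal Rg$ and fix $0\neq\mu\in\cL^\circ$. The unitary operator $\rho(\mu)$ has no eigenvalues, since its powers $\rho(n\mu)$ tend weakly to zero. Hence every non-zero polynomial in $\rho(\mu)$ is injective, and the vectors $\rho(n\mu)u$, $n\geq0$, are linearly independent. Their real span therefore contains a unit vector $v$ that satisfies the finitely many conditions $\langle v,u\rangle=0$ and $V_gv|_E=0$. By (1), the signals $(u\pm iv)/\sqrt2$ have the required properties.
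\end{proof}

\begin{remark}\label{rem:null}
If a lattice $\cL$ lies in $S(\R^d\times\Lambda)$, then $\cL^\circ$ contains $S(\Lambda^*\times\{0\})$, where $\Lambda^*$ is the dual lattice. For $d\geq2$ this gives independent $\mu,\mu'\in\cL^\circ$ with $\sigma(\mu,\mu')=0$. The generating matrices for which this happens form a null set.
\end{remark}

\begin{remark}\label{rem:gauss}
For $0\neq\mu\in\cL^\circ$, the $2^n$ functions $\prod_{j=1}^n(j\pm ie_\mu)$ have the same modulus on $\cL$ and are Bargmann transforms of pairwise inequivalent signals (compare \cite{AW,W}). Thus $\mult(\varphi,\cL)=\infty$ for every lattice.
\end{remark}

\subsection{Entire functions along a sequence of lattices}\label{sec:rings}

Theorem \ref{thm:explicit} will be proved by contradiction. We therefore fix lattices $\cL_s$, $s\in\mathbb N$, with $1\geq\delta(\cL_s)\to0$, and put
$$
\Gamma_s=\cL_s^\circ,\qquad\alpha_s=1/\delta(\cL_s),\qquad\theta_s=\alpha_sr_s^2,
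$$
where the radii $r_s\geq\max\{\alpha_s,2\delta(\Gamma_s)\}$ are arbitrary for now. We usually omit the index $s$. We also fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and ``almost all $s$'' refers to $\mathcal U$.

The following construction is modelled on Robinson's asymptotic numbers \cite{LR}. For a sequence $F=(F_s)$ of entire functions and $t\geq1$, let
$$
v_F(t)=\lim_{\mathcal U}\frac1{\theta_s}\log\sup_{B(tr_s)}|F_s|\in[-\infty,\infty].
$$
Call $F$ \emph{moderate} if $v_F(t)\leq Ct$ for some $C$ and all $t\geq1$. Call it \emph{negligible} if $v_F\equiv-\infty$.

\begin{definition}
Let $\cO$ be the ring of moderate sequences modulo negligible ones. Let $\cS$ be the ring defined in the same way from sequences of functions $\cL_s\to\C$, with suprema over $\cL_s\cap B(tr_s)$. Let $\cD\subseteq\cO$ be the subring of classes of sequences
$$
p=\sum_{\mu\in\Gamma,\ |\mu|\leq C\alpha r}c_\mu e_\mu,\qquad|c_\mu|\leq e^{C\theta},
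$$
where $C$ may depend on $p$ but not on $s$.
\end{definition}

Such a sum has $O(r^{2d})=e^{o(\theta)}$ terms, so it is moderate. The derivations $\partial_j$ and the automorphisms $\tau_w$, for fixed $w\in\C^d$, act on $\cO$ and preserve $\cD$. Restriction to the lattice gives two ring homomorphisms $\cO\to\cS$, which we write as $F\mapsto F$ and $F\mapsto\overline F$.

\begin{lemma}\label{lem:domain}
Every non-zero $F\in\cO$ satisfies $v_F(1)>-\infty$, and $\cO$ is an integral domain. If $\K\subseteq\cM$ are the fraction fields of $\cD\subseteq\cO$, then every element of $\cM$ annihilated by $\partial_1,\dots,\partial_d$ lies in $\K$.
\end{lemma}

\begin{proof}
Suppose $v_F(t)>-\infty$. Lemma \ref{lem:entire}(1) with $R=tr$ and $T=O(\theta)$ shows that the mean of $\log|F|$ over $B(r)$ is at least $-O(\theta)$ for almost all $s$. This bound implies $v_F(1)>-\infty$, and it is preserved under products. This proves the first two claims.

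If all derivatives of $G/F$ vanish, apply Lemma \ref{lem:entire}(3) with $R=r$ and $T=O(\theta)$. We obtain a sequence of constants $c\in\cD$ with $v_{G-cF}(1)=-\infty$. Hence $G=cF$ in $\cO$.
\end{proof}

\begin{lemma}\label{lem:coeff}
Fix $C>0$ and a finite-dimensional, translation-invariant normed space $W$ of entire functions. Uniformly over all sums $P=\sum_{\mu\in\Gamma,\,|\mu|\leq C\alpha r}u_\mu e_\mu$ with $u_\mu\in W$, we have, as $s\to\infty$,
$$
\max_\mu\|u_\mu\|\leq e^{o(\theta)}\sup_{B((C+1)r)}|P|.
$$
\end{lemma}

\begin{proof}
We may take $\|u\|=\sup_{B(1/10)}|u|$. The translations form a continuous representation on $W$, so $\|\tau_wu\|\leq C'e^{C'|w|}\|u\|$ for some $C'$. Let $M$ be the largest of the numbers $e^{\pi|\mu|^2/(2\alpha)}\|\tau_{\mu/\alpha}u_\mu\|$, attained at $\mu_0$. Let $z$ maximize $|u_{\mu_0}|$ on $B(\mu_0/\alpha,1/10)$. We use the identity
$$
|e_\mu(z)|\,e^{-\pi\alpha|z|^2/2}=e^{\pi|\mu|^2/(2\alpha)}e^{-\pi\alpha|z-\mu/\alpha|^2/2}.
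$$
It shows that the term of index $\mu_0$ in $P(z)e^{-\pi\alpha|z|^2/2}$ has modulus at least $Me^{-\pi\alpha/200}$. Any other term is at most $C'Me^{C'y-\pi\alpha y^2/2}$, where $y=|z-\mu/\alpha|$. The points $\mu/\alpha$ are $\frac12$-separated, so $y\geq\frac25$ and these terms add up to $O(Me^{-\pi\alpha/20})$. Hence $M\leq2e^{\pi\alpha/200}|P(z)|$ for large $s$. It remains to note that $\|u_\mu\|\leq C'e^{C'Cr}M$ and $\alpha+r=o(\theta)$.
\end{proof}

Take $W=\C$. Then a sum $p=\sum c_\mu e_\mu$ is zero in $\cD$ exactly when $\lim_{\mathcal U}\theta^{-1}\log\max|c_\mu|=-\infty$. Therefore $p\mapsto p^\dagger=\sum\overline{c_\mu}e_\mu$ is a well-defined automorphism of $\cD$. Since $e_\mu$ is real on $\cL$,
\begin{equation}\label{eq:dagger}
\overline p=p^\dagger\quad\text{on }\cL.
\end{equation}
Any finitely many distinct functions $z^\beta e_w$ are linearly independent over $\C$ and lie in a space $W$ as in the lemma. Consequently,
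\begin{equation}\label{eq:monomials}
\text{the functions } z^\beta e_w\ \ (\beta\in\mathbb N_0^d,\ w\in\C^d)\ \text{ are linearly independent over }\K.
\end{equation}

\subsection{Independence of holomorphic and antiholomorphic functions}\label{sec:indep}

By \eqref{eq:dagger}, a linear relation over $\cD$ between $U_1,\dots,U_n\in\cO$ produces a relation on the lattice between $\overline{U_1},\dots,\overline{U_n}$ with holomorphic coefficients. The next proposition is a converse up to a dimensional constant, and it is the main step of the paper. Taylor truncation is combined with a Remez-type inequality, as in \cite{DGLT}. The estimate itself comes from averaging over the characters of the lattice.

\begin{proposition}\label{prop:rank}
There is a constant $C_d$, depending only on $d$, with the following property. Let $U_1,\dots,U_n\in\cO$ be linearly independent over $\cD$. Suppose that
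$$
G\,\overline{U_j}=\sum_{i=1}^mH_{ij}\phi_i\quad\text{in }\cS\qquad(1\leq j\leq n),
$$
where $0\neq G\in\cO$, $H_{ij}\in\cO$ and $\phi_i\in\cS$. Then $n\leq C_d\,m$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Choice of the scale.} Fix representatives. Choose $L\geq1$ such that $v(t)<Lt$ for all $t\geq1$ and for each of $U_j,G,H_{ij},\phi_i$. Let
$$
\mathcal E=\operatorname{span}\{e_\mu:\mu\in\Gamma,\ |\mu|\leq L\alpha r\}.
$$
For $p=(p_1,\dots,p_n)\in\mathcal E^n$, let $\|p\|$ be the largest modulus of a coefficient, and put $U_p=\sum_jp_jU_j$.

For each $s$ pick $p$ with $\|p\|=1$ that minimizes $\sup_{B(r)}|U_p|$. By Lemma \ref{lem:coeff}, these minimizers define a non-zero element of $\cD^n$. The corresponding sequence $U_p$ is therefore non-zero in $\cO$. By Lemma \ref{lem:domain} there is a fixed $t\geq1$ such that, with
$$
R=tr,\qquad T=Lt\theta=(L\alpha r)R,
$$
we have for almost all $s$
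\begin{equation}\label{eq:lower}
\sup_{B(R)}|G|\geq e^{-T},\qquad\sup_{B(R)}|U_p|\geq e^{-T}\quad\text{for all }p\text{ with }\|p\|=1.
\end{equation}

From now on, all implied constants depend only on $d$. All estimates hold for almost all $s$, uniformly over $\|p\|=1$ and $|\nu|\leq r$. On $B(20R)$ the functions $G,U_j,H_{ij},\phi_i,p_j,p_j^\dagger$ and $e_{\pm\nu}$ are bounded by $e^{O(T)}$. The density $D=D(\cL)$ is the covolume of $\Gamma$, so $D=O(r^{2d})$. In particular $n$, $m$ and $\#(\cL\cap B(R))$ are at most $e^T$.

Since $T\delta(\cL)^2/R^2=L/(t\alpha)\to0$, Lemma \ref{lem:entire}(2) applies by \eqref{eq:lower}. There is a constant $C_1=O(1)$ such that each of $|G|$ and $|U_p|$ is at least $e^{-C_1T}$ on nine tenths of $\cL\cap B(R)$. Put
$$
Z=\{\lambda\in\cL\cap B(R):|G(\lambda)|\geq e^{-C_1T}\}.
$$

\textbf{Step 2: Two projections.} Let $\mathcal P$ be the space of holomorphic polynomials of degree at most $C_2T$, where $C_2$ will be chosen below, and let $q=\dim\mathcal P$. Let $\varpi$ be the weight given by Lemma \ref{lem:weights}, and put $J\psi=\sqrt\varpi\,\psi|_Z$. In $\ell^2(Z)$, let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto
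$$
J\overline{\mathcal P}\qquad\text{and}\qquad J\Big(G^{-1}\sum_{i=1}^m\mathcal P\phi_i\Big),
$$
respectively. The diagonal entries of $\Pi_1$ are at most $2q/\#Z$, and $\tr\Pi_2\leq mq$.

Let $\chi$ be a character of $\cL$, and write $\chi=e_\nu/\overline{e_\nu}$ with $|\nu|\leq r$. The weight $\varpi$ equals $1$ on at least $\frac9{20}$ of $\cL\cap B(R)$, and so at some point where $|U_p|\geq e^{-C_1T}$. Hence
\begin{equation}\label{eq:norm}
\|J(e_\nu\overline{U_p})\|\geq e^{-O(T)}.
\end{equation}
By \eqref{eq:dagger} and the hypothesis, we have on $Z$
$$
e_\nu\overline{U_p}=\chi\,\overline{e_\nu U_p}=G^{-1}\sum_{i=1}^m\Big(e_\nu\sum_{j=1}^np_j^\dagger H_{ij}\Big)\phi_i+\varepsilon ,
$$
where $|\varepsilon|\leq2^{-C_2T}$ for any fixed $C_2$.

Replace the entire functions $e_\nu U_p$ and $e_\nu\sum_jp_j^\dagger H_{ij}$ by their Taylor polynomials in $\mathcal P$. By Cauchy's estimates on $B(2R)$, the resulting errors have norm at most $e^{O(T)}2^{-C_2T}$ in $\ell^2(Z)$. The implied constants here and in \eqref{eq:norm} do not depend on $C_2$. We can therefore fix $C_2$, depending only on $d$, such that the following holds. If $P_p\in\mathcal P$ is the Taylor polynomial of $e_\nu U_p$, then $\psi_p=\chi J\overline{P_p}$ satisfies
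$$
\psi_p\neq0,\qquad\|\psi_p-\Pi_2\psi_p\|\leq\tfrac12\|\psi_p\|.
$$
The map $p\mapsto\psi_p$ extends conjugate-linearly to $\mathcal E^n$. Its image is a subspace of dimension $n\dim\mathcal E$ in the range of the projection $\chi\Pi_1\overline\chi$, and $\|\Pi_2\psi\|^2\geq\frac34\|\psi\|^2$ on this subspace. Thus
$$
\tr(\Pi_2\,\chi\Pi_1\overline\chi)\geq\tfrac34\,n\dim\mathcal E\qquad\text{for every character }\chi.
$$

\textbf{Step 3: Averaging.} The mean of $\chi\Pi_1\overline\chi$ over the dual group of $\cL$ is the diagonal part of $\Pi_1$. Therefore
$$
\tfrac34\,n\dim\mathcal E\leq\frac{2q}{\#Z}\tr\Pi_2\leq\frac{2mq^2}{\#Z}.
$$
We have $q=O(T^d)$. On the other hand, \eqref{eq:count} gives
$$
\dim\mathcal E\cdot\#Z\geq c\,D^{-1}(L\alpha r)^{2d}\cdot DR^{2d}=c\,T^{2d}
$$
with $c>0$ depending only on $d$. Hence $n=O(m)$.
\end{proof}

The constant $C_d$ disappears when we pass from linear to algebraic independence.

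\begin{corollary}\label{cor:free}
There is a homomorphism from $\cS$ to an algebraically closed field $\Omega$ with the following properties.
\begin{enumerate}
\item The maps $F\mapsto F$ and $F\mapsto\overline F$ induce embeddings of $\cM$ into $\Omega$. Denoting the images by $\cM$ and $\overline\cM$, we have $\overline\K=\K$.
\item Let $k$ be the algebraic closure of $\K$ in $\Omega$, and let $K_1=k\cM$ and $K_2=k\overline\cM$. The multiplication map $K_1\otimes_kK_2\to\Omega$ is injective.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{Proof of (1).} Let $U\subseteq\cO$ be a transcendence basis of $\cM$ over $\K$. We claim that $P(\overline U)\neq0$ in $\cS$ for every non-zero polynomial $P$ with coefficients in $\cO$.

Suppose that $P(\overline U)=0$, where $P$ has degree $e_0$ in the variables $y_1,\dots,y_l$, $l\geq1$. For $e\geq e_0$ there are $n=\binom{e+l}l$ monomials of degree at most $e$. Modulo $P$, their span over $\cM$ is generated by $m=n-\binom{e-e_0+l}l$ of them. Clearing denominators and substituting $\overline U$ gives the hypothesis of Proposition \ref{prop:rank} for the $n$ corresponding monomials in $U$, which are linearly independent over $\cD$. This is impossible for large $e$, because $m/n\to0$.

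The elements $P(\overline U)$ thus form a multiplicative set not containing $0$. Choose a prime ideal $\mathfrak p$ of $\cS$ disjoint from it, and let $\Omega$ be an algebraic closure of the fraction field of $\cS/\mathfrak p$. Taking $P$ constant shows that $F\mapsto F$ embeds $\cO$ into $\Omega$. By \eqref{eq:dagger}, $F\mapsto\overline F$ is injective on $\cD[U]$. Every non-zero element of $\cO$ is algebraic over $\cD[U]$, and so divides a non-zero element of $\cD[U]$. Hence this map is injective on $\cO$ as well. The equality $\overline\K=\K$ follows from \eqref{eq:dagger}.

\textbf{Proof of (2).} The transcendence basis $\overline U$ of $K_2$ over $k$ is algebraically independent over $\cM$, and hence over $K_1$. So $K_1$ and $K_2$ are free over $k$. Free extensions of an algebraically closed field are linearly disjoint \cite[Chapter VIII, \S4]{Lang}.
\end{proof}

\subsection{Implications for lattice sampling}\label{sec:two}

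\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Theorem \ref{thm:twins} gives $\mult(g,\cL)\geq2$. Suppose that no $\delta_0$ works. Then there are lattices $\cL_s$ with $\delta(\cL_s)\to0$ and pairwise inequivalent signals $f_{1,s}\neq0$, $f_{2,s}$, $f_{3,s}$ of norm at most $1$ whose spectrograms agree on $\cL_s$. Let $F_{i,s}$ be their Bargmann transforms. Choose $r_s$ so large that each of the functions
\begin{equation}\label{eq:wronski}
F_{i,s},\qquad F_{i,s}\partial_jF_{i',s}-F_{i',s}\partial_jF_{i,s}
\end{equation}
either vanishes identically or has maximum modulus at least $e^{-r_s}$ on $B(1)$. Since $\alpha\to\infty$, the sequences $F_i=(F_{i,s})$ satisfy $v_{F_i}\leq0$ and define elements of $\cO$. We use the fields of Corollary \ref{cor:free}.

\textbf{Step 1: The samples as products of linear forms.} Put
$$
X_j=e_{-w_j}\ \ (j\leq N),\qquad X_{N+j}=z_je_{-w_j}\ \ (j\leq d),\qquad Y=\overline X.
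$$
Since the $w_j$ are independent over $\Q$, distinct monomials in $X$ are distinct functions $z^\beta e_w$. By \eqref{eq:monomials}, $X$ is algebraically independent over $k$, and hence so is $Y$. By \eqref{eq:barg}, the image of $e^{\pi|z|^2/2}A_gf_i$ in $\Omega$ is the linear form
\begin{equation}\label{eq:ai}
a_i=\sum_{j\leq d}\gamma_j\Big(\tau_{w_j}F_i\cdot Y_{N+j}+\tau_{w_j}(\beta_jF_i-\pi^{-1}\partial_jF_i)\cdot Y_j\Big)+\sum_{j>d}\gamma_j\,\tau_{w_j}F_i\cdot Y_j ,
\end{equation}
with constants $\beta_j\in\C$ and $\gamma_j\neq0$. The image of the complex conjugate is the linear form $b_i\in\overline\cM[X]$ with the conjugate coefficients. Equality of the spectrograms gives $a_1b_1=a_2b_2=a_3b_3$ in $\Omega$, and therefore in $K_1\otimes_kK_2$.

We have $F_1\neq0$ in $\cO$, so $a_1\neq0$ in $\Omega$. Hence the common samples are not all zero for almost all $s$. Two linearly dependent signals with the same non-zero samples are equivalent. So, for almost all $s$, any two of the $F_{i,s}$ are linearly independent. It follows that for each pair $i\neq i'$ one of the Wronskians in \eqref{eq:wronski} is non-zero in $\cO$. By \eqref{eq:ai}, the $a_i$ are pairwise non-proportional, and then so are the $b_i$. Lemma \ref{lem:forms} yields
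\begin{equation}\label{eq:split}
a_1=\xi\,\ell(X)m(Y),\qquad a_2=\xi\,\ell'(X)m'(Y),
\end{equation}
where $\ell,\ell'\in k[X]$ are non-proportional and $\ell$ is proportional to $b_2$.

\textbf{Step 2: Differentiation.} By \eqref{eq:split}, the ratios of the coefficients of $a_1$ lie in $k$, and the same holds for $a_2$. By \eqref{eq:ai}, $\tau_{w_j}(\partial_jF_i/F_i)$ is thus algebraic over $\K$ for $i=1,2$ and $j\leq d$. Translations are automorphisms of $\cM$ that preserve $\K$. Hence $G_i=\tau_{w_1}F_i$ satisfies $\partial_jG_i/G_i\in k$ for all $j\leq d$. Comparing the coefficients of $Y_{N+1}$ in \eqref{eq:split} shows that $G_1/G_2$ is a non-zero $k$-multiple of $\ell/\ell'$.

The derivations $\partial_j$ extend uniquely to the algebraic extension $K_1$ of $\cM$, and they preserve $k$. They also preserve the $k$-linear span of $X$. We obtain
$$
\frac{\partial_j\ell}{\ell}-\frac{\partial_j\ell'}{\ell'}\in k.
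$$
Hence $\ell$ divides $\ell'\partial_j\ell$ in $k[X]$, and so $\partial_j\ell\in k\ell$.

The coefficient of $X_{N+1}=z_1X_1$ in $b_2$ is non-zero. After normalization we therefore have $\ell=(z_1+b)X_1+\cdots$ with $b\in k$, where the omitted terms involve neither $X_1$ nor $X_{N+1}$. Comparing the coefficients of these two variables in $\partial_j\ell\in k\ell$ gives
$$
\partial_j(z_1+b)=0\qquad(1\leq j\leq d).
$$
The derivations commute with the automorphisms of $k$ over $\K$. So these equations persist when $b$ is replaced by the mean $b_0\in\K$ of its conjugates. Lemma \ref{lem:domain} gives $z_1+b_0\in\K$. Thus $z_1\in\K$, which contradicts \eqref{eq:monomials}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Fix one window $g$ from Theorem \ref{thm:explicit} and its constant $\delta_0$. By Lemma \ref{lem:reduce} there is $D_d$ such that every lattice with $D(\cL)\geq D_d$ satisfies $\delta(S\cL)\leq\delta_0$ for some $S\in\Sp$. The function $\hat S^{-1}g$ is Schwartz, and \eqref{eq:meta} gives $\mult(\hat S^{-1}g,\cL)=\mult(g,S\cL)=2$. By part (1), no window has smaller multiplicity.
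\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Up to equivalence there is at most one $h\nsim f$ with the same samples on $\cL$. The function $V_gg$ is real-analytic and not identically zero, so it is non-zero almost everywhere. For such windows the full spectrogram determines every signal up to equivalence \cite[Theorem 4.27]{GKR}. Hence $|V_gf|^2-|V_gh|^2$ is not identically zero. It is real-analytic by \eqref{eq:barg}, so its zero set has measure zero.
\end{proof}

\subsection{Classification on semi-discrete sets}\label{sec:semi}

Let $\cL=\R^d\times\Lambda$, which we identify with $\R^d+i\Lambda$. No limiting procedure is needed here, because a reflection relates $\overline F$ to a holomorphic function, as in \cite{W}. In this subsection $K$ is the field of meromorphic functions on $\C^d$, $k$ is the subfield of $2i\Lambda$-periodic functions, and $F^*(z)=\overline{F(\bar z)}$. The field $k$ is preserved by $*$ and by all translations.

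\begin{lemma}\label{lem:tensor}
Entire functions $U_j,V_j$ satisfy $\sum_jU_j\overline{V_j}=0$ on $\cL$ if and only if $\sum_jU_j\otimes V_j^*=0$ in $K\otimes_kK$.
\end{lemma}

\begin{proof}
On $\R^d+i\lambda$ we have $\overline{V(z)}=V^*(z-2i\lambda)$. By the identity theorem, the first condition says that the tensor is annihilated by all the maps $U\otimes V\mapsto(\tau_{2i\lambda}U)V$, $\lambda\in\Lambda$. We show that such a tensor is zero by Artin's classical argument. Write it as $\sum_{j=1}^nU_j'\otimes V_j'$ with $U_j'$ linearly independent over $k$. The space of all $V'\in K^n$ with $\sum_j(\tau_{2i\lambda}U_j')V_j'=0$ for all $\lambda$ is invariant under each $\tau_{2i\lambda}$. Its reduced echelon basis is unique and hence lies in $k^n$. By independence of the $U_j'$, the space is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
\textbf{Proof of (1).} Put $\tau_j=\tau_{w_j}$ and $\tau_j'=\tau_{\overline{w_j}}$, so that $(\tau_jF)^*=\tau_j'F^*$. By Kronecker's theorem, $n+1$ vectors in $\R^n$ with algebraically independent coordinates generate a dense subgroup. In particular, the differences $w_j-w_1$ generate a dense subgroup of $\C^d$. Hence
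\begin{equation}\label{eq:liouville}
u\in K\text{ is constant whenever }\tau_ju\text{ does not depend on }j.
\end{equation}
The same holds with $\tau_j'$, or the inverse of either translation, in place of $\tau_j$.

Let $X_j=e_{-w_j}$ and $Y_j=X_j^*$. Distinct monomials in $X$ are eigenfunctions of the group $\{\tau_{2i\lambda}\}$ with distinct characters, since the vectors $\im w_j$ are independent over $\Q$. So $X$ and $Y$ are each algebraically independent over $k$. By \eqref{eq:barg}, the function $e^{\pi|z|^2/2}A_gf$ and its conjugate correspond in Lemma \ref{lem:tensor} to
$$
a_F=\sum_j\gamma_j\tau_jF\otimes Y_j,\qquad b_F=\sum_lX_l\otimes\overline{\gamma_l}\,\tau_l'F^*,
$$
with constants $\gamma_j\neq0$. In particular, $A_gf$ vanishes on $\cL$ only if $f=0$.

Suppose that $f\nsim h$ have the same spectrogram on $\cL$. By the last remark, their Bargmann transforms $F,H$ are linearly independent. By \eqref{eq:liouville}, $a_F,a_H$ are non-proportional, and so are $b_F,b_H$. Lemma \ref{lem:tensor} gives $a_Fb_F=a_Hb_H$. By Lemma \ref{lem:forms}(1) there are $P_{lj},Q_{lj}\in k$ and $\xi,\eta\in K$ with
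\begin{align}
\gamma_j\tau_jF&=\xi\sum_lP_{lj}X_l,&\gamma_j\tau_jH&=\xi\sum_lQ_{lj}X_l,\label{eq:rows}\\
\overline{\gamma_l}\,\tau_l'H^*&=\eta\sum_jP_{lj}Y_j,&\overline{\gamma_l}\,\tau_l'F^*&=\eta\sum_jQ_{lj}Y_j.\label{eq:cols}
\end{align}

\emph{Step 1: The quotient $u=H/F$ is not in $k$.} Otherwise $Q_{lj}=(\tau_ju)P_{lj}$ and $P_{lj}=(\tau_l'u^*)Q_{lj}$. For each $j$ choose $l=l(j)$ with $P_{lj}\neq0$. Then $\tau_ju\cdot\tau_l'u^*=1$, and applying $*$ gives $\tau_lu\cdot\tau_j'u^*=1$. So the translates of $u$ by $w_j-\overline{w_l}$ and by $w_l-\overline{w_j}$ both equal $1/u^*$. It follows that $u$ has the periods
$$
2i\im\big(w_j+w_{l(j)}-w_1-w_{l(1)}\big),\qquad1\leq j\leq N.
$$
Let $\epsilon_1,\dots,\epsilon_N$ be the standard basis of $\Q^N$. The supports of the vectors $\epsilon_j+\epsilon_{l(j)}$ cover all $N$ coordinates, so their span has dimension at least $\lceil N/2\rceil\geq d+2$. Their differences span a space of dimension at least $d+1$. Hence $d+1$ of the above periods, divided by $i$, have algebraically independent coordinates. They generate a dense subgroup of $i\R^d$. So $u$ is constant, a contradiction.

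\emph{Step 2: Normal form.} By \eqref{eq:rows} and Step 1, we can write $F=\zeta\ell$ and $H=\zeta\ell'$, with $\zeta\in K$ and non-proportional linear forms $\ell,\ell'\in k[X]$. The translates $\tau_j\ell,\tau_j\ell'$ are again such forms, and they have the same quotient as the two forms in \eqref{eq:rows}. Unique factorization gives $\tau_j\zeta\in k\xi$ for all $j$. By \eqref{eq:liouville}, $\tau_{2i\lambda}\zeta/\zeta$ is then constant for every $\lambda\in\Lambda$. These constants define a homomorphism $\Lambda\to\C\setminus\{0\}$. Hence $\zeta$, and with it $\xi$, lies in $ke_\nu$ for some $\nu\in\C^d$.

Rescaling $P$, $Q$ and $\eta$, we may assume $\xi=e_\nu$. We have
$$
F=e_\nu\sum_lp_lX_l,\qquad H^*=e_\nu^*\sum_jq_jY_j,\qquad p_l,q_j\in k.
$$
The same unique factorization argument applied to \eqref{eq:cols} gives $\eta=\kappa e_\nu^*$ with $0\neq\kappa\in k$.

\emph{Step 3: The function $\kappa$ is constant.} The first equations in \eqref{eq:rows} and \eqref{eq:cols} show that, for all $j$ and $l$, the function $\tau_l'q_j$ is a non-zero constant multiple of $\kappa\,\tau_jp_l$. In particular, all $p_l$ and $q_j$ are non-zero. Let $\psi$ be a logarithmic partial derivative of $\kappa$. Then $\tau_j^{-1}(\tau_l')^{-1}\psi$ is the sum of a term independent of $l$ and a term independent of $j$. Therefore
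$$
(\tau_j^{-1}-\tau_1^{-1})\big((\tau_l')^{-1}-(\tau_1')^{-1}\big)\psi=0.
$$
By \eqref{eq:liouville}, $\big((\tau_l')^{-1}-(\tau_1')^{-1}\big)\psi$ is constant for every $l$. Applying \eqref{eq:liouville} again, all partial derivatives of $\psi$ are constant. So $\psi$ is affine and $2i\Lambda$-periodic, and hence constant. It follows that $\kappa=Ce^{\beta\cdot z}$, and periodicity forces $\beta\in\R^d$.

We have shown that $b_H=(\kappa e_{-\nu}\otimes e_\nu^*)\,a_F$. By Lemma \ref{lem:tensor},
$$
\overline{A_gh}=\kappa\,(\overline{e_\nu}/e_\nu)\,A_gf\quad\text{on }\cL.
$$
Thus $|\kappa|=1$ on the non-empty, relatively open subset of $\cL$ where $A_gf\neq0$. This gives $\beta=0$ and $|C|=1$, so $f$ and $h$ are twins.

\textbf{Proof of (2).} By \eqref{eq:meta} we may take $S$ to be the identity. The time-frequency shifts of $\varphi$ span a dense subspace, so the windows in (1) are dense. It remains to show that the non-rigid windows form an $F_\sigma$ set.

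Let $\mathbb B$ be the unit ball of $\ltd$ with the weak topology, which is compact and metrizable. For fixed $z$, the map $(g,f)\mapsto A_gf(z)$ is continuous on $\ltd\times\mathbb B$. Hence the triples $(g,f,h)\in\ltd\times\mathbb B^2$ with $|A_gf|=|A_gh|$ on $\cL$ form a closed set $\mathcal A$.

The definition of twins is unchanged if discontinuous characters are allowed. Indeed, if $A_gf$ does not vanish identically on $\cL$, then $\chi$ is continuous near one point and hence everywhere. Otherwise we may take $\chi=1$. The group of all characters is compact under pointwise convergence. So the triples for which $f\sim h$ or $f,h$ are twins form a closed set $\mathcal T$. The difference $\mathcal A\setminus\mathcal T$ is an $F_\sigma$ set. Its projection along the compact factor $\mathbb B^2$ is again an $F_\sigma$ set, and it is the set of non-rigid windows.
\end{proof}

\begin{remark}[Twins in the time domain]
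Let $\cL=\Lambda\times\R^d$ and suppose $g\neq0$ almost everywhere. Write $\chi(\lambda,\omega)=e^{2\pi i(\eta\cdot\lambda-y\cdot\omega)}$. By Fourier inversion, the twin relation becomes
$$
h(t)\overline{g(t-\lambda)}=c\,e^{2\pi i\eta\cdot\lambda}\,\overline{f(y+\lambda-t)}\,g(y-t)\qquad(\lambda\in\Lambda).
$$
Its solutions are the square-integrable pairs
$$
f(t)=p(t)g(y-t),\qquad h(t)=c\,\overline{p(y-t)}\,g(y-t),
$$
where $p(t+\lambda)=e^{2\pi i\eta\cdot\lambda}p(t)$. For $y=\eta=0$ and trigonometric polynomials $p$, these are the pairs of \cite{GL2}. For a generic window, Theorem \ref{thm:rigid} says that the displayed pairs are the only counterexamples.
\end{remark}

\section{Conclusion}

Lattice sampling forces a two-fold ambiguity on every window, and on dense lattices it forces nothing more. The infinite ambiguity of the Gaussian is a property of that window. On semi-discrete sets, the ambiguities of a generic window are exactly the twins.

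Two questions are not answered here. First, the proof uses an ultrafilter and gives no numerical value for $D_d$ or $\delta_0$. Second, on lattices we bound the number of solutions, but we do not prove that the second solution, when it exists, is a twin of the first.

\section{Appendix}

Throughout the appendix, $c$, $C$ and all implied constants depend only on $d$.

\subsection{Proof of Lemma \ref{lem:reduce}}\label{app:A}

Put $n=2d$. The minimal distance of $S\cL$ is $O(D(\cL)^{-1/n})$ for all $S\in\Sp$. Choose $S$ for which this distance $m$ exceeds half of its supremum, and put $\cL'=m^{-1}S\cL$. Then $\cL'$ has minimal distance $1$, and every symplectic image of $\cL'$ has minimal distance less than $2$. It suffices to show that $\delta(\cL')=O(1)$.

For $t\geq1$ let $a_t=\operatorname{diag}(tI_d,t^{-1}I_d)$, and let $U$ be Haar distributed in $\mathrm U(d)\subseteq\Sp$. The probability that $|a_tUv|<2$ is a non-increasing function $p_t(|v|)$. It vanishes for $|v|\geq2t$, and $p_t(1)\to0$ as $t\to\infty$. Its integral over $v\in\R^n$ is $\vol B(2)$, so $p_t(y)\leq(2/y)^n$.

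Suppose that the vectors of $\cL'$ of length less than $2t$ lie in a hyperplane. Then $O(2^{i(n-1)})$ of them have length in $[2^i,2^{i+1})$, and
$$
1\leq\sum_{0\neq v\in\cL'}p_t(|v|)\leq C\sum_{i\geq0}2^{i(n-1)}\min\{p_t(1),2^{n-in}\}.
$$
The right side tends to $0$ as $t\to\infty$. Hence, for some $t$ depending only on $d$, the lattice $\cL'$ contains $n$ independent vectors of length less than $2t$. This gives $\delta(\cL')\leq nt$. \qed

\subsection{Proof of Lemma \ref{lem:entire}}\label{app:B}

\textbf{Proof of (1).} The function $u=T-\log|F|$ is non-negative and superharmonic on $B(20R)$, and $u(a)\leq2T$. Its mean over $B(a,4R)\supseteq B(3R)$ is therefore at most $2T$.

\textbf{Proof of (2).} Write $\delta=\delta(\cL)$ and $D=D(\cL)$. For small $\epsilon_0$ we have $\delta\leq R/2$. Testing against a cut-off function and using (1), we see that the positive measure $\Delta\log|F|$ has mass $O(TR^{2d-2})$ on $B(2R)$.

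Call $\lambda\in\cL\cap B(R)$ bad if $F$ has a zero in $B(\lambda,\delta)$. Lelong's inequality \cite{LG} says that $\Delta\log|F|$ has mass at least $c\delta^{2d-2}$ on every ball of radius $\delta$ centred at a zero of $F$. The same bound thus holds on $B(\lambda,2\delta)$ for every bad $\lambda$. By \eqref{eq:count}, each point lies in $O(D\delta^{2d})$ of these balls. So the number of bad points is
$$
O(DT\delta^2R^{2d-2})=O(\epsilon_0DR^{2d}).
$$
At every other $\lambda\in\cL\cap B(R)$, the value $u(\lambda)$ is the mean of $u$ over $B(\lambda,\delta)$. The sum of these values is $O(D\int_{B(2R)}u)=O(DR^{2d}T)$. Since $\#(\cL\cap B(R))\geq cDR^{2d}$, the claim follows from Markov's inequality if $\epsilon_0$ is small and $C_0$ is large.

\textbf{Proof of (3).} Let $\varepsilon$ be the maximum on the right side. Restrict $F$ and $G$ to a complex line $\zeta\mapsto a+\zeta v$ with $|v|=1$. We use the minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}: if $\phi(0)=1$ and $\phi$ is holomorphic with $|\phi|\leq M$ for $|\zeta|\leq6eR$, then $|\phi|\geq M^{-C}$ for $|\zeta|\leq3R$, outside discs whose radii add up to at most $R/4$. It gives a circle $|\zeta|=R'\in[2R,3R]$ on which $|F|\geq e^{-O(T)}$.

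On this circle $|(G/F)'|\leq e^{O(T)}\varepsilon$. Hence there is a constant $b$ such that $|G-bF|\leq Re^{O(T)}\varepsilon$ on the circle. By the maximum principle, the bound holds on the whole disc. Evaluating at $\zeta=0$ gives $|b-G(a)/F(a)|\leq Re^{O(T)}\varepsilon$. The claim follows, since these discs cover $B(R)$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:C}

We may assume $q\geq1$. Write the elements of $\mathcal P$ as $P(\lambda)=\langle b,v_\lambda\rangle$ with $b,v_\lambda\in\C^q$, and put $\eta=2q/\#Z$. For $\varepsilon>0$ and $t\in[0,\infty)^Z$ let
$$
M_t=\varepsilon I+\sum_\lambda e^{-t_\lambda}v_\lambda v_\lambda^*.
$$
The function $\log\det M_t+\eta\sum_\lambda t_\lambda$ attains its minimum. At a minimizer, the numbers $l_\lambda=e^{-t_\lambda}v_\lambda^*M_t^{-1}v_\lambda$ satisfy $l_\lambda\leq\eta$, with equality when $t_\lambda>0$. Since $\sum_\lambda l_\lambda\leq q$, at most half of the $t_\lambda$ are positive. By the Cauchy--Schwarz inequality,
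$$
e^{-t_\lambda}|P(\lambda)|^2\leq\eta\Big(\varepsilon|b|^2+\sum_{\lambda'}e^{-t_{\lambda'}}|P(\lambda')|^2\Big).
$$
Take for $\varpi$ a limit point of $(e^{-t_\lambda})_\lambda$ as $\varepsilon\to0$. \qed

\end{document}
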